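# Kinks, Premature Convergence and the Critical Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the population of the $1+\lambda$-ES must be to prevent premature convergence, for Gaussian mutations and any fixed multiplicative success rule. On Lipschitz functions with star-shaped sublevel sets and condition number below $\kappa$, with $\kappa$ large and in dimension $d\ge\kappa$, the critical size is $\kappa^{\Theta(d)}$. For populations up to $\kappa^{cd}$, there is a ridge without stationary points on which the algorithm almost surely stalls from every starting point. Random initialization is therefore no remedy.

Unless the target success rate is the inverse of an integer, the ordinary sharp ridge is such a function, and the critical size is $\kappa^{(1+o(1))d}$ as $\kappa\to\infty$. For the remaining rules, including the one-fifth rule, we construct a non-convex ridge that depends on $\lambda$ and on the initial step-size. In contrast, under Teytaud's inner-ball condition with a large fixed constant, a population linear in $d$, up to logarithms, is necessary and sufficient for the step-size to certify accuracy within a polynomial factor.

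## 1 Introduction

We study the $1+\lambda$-ES of Algorithm 1. We show that:

1. an exponential population is necessary as soon as level sets may have kinks, even with bounded conditioning (Sections 2 to 4);
2. an exponential population is sufficient (Section 5);
3. a nearly linear one is the right choice when sublevel sets have inner tangent balls (Section 5).

**Algorithm 1.** The $1+\lambda$-ES with parameters $\alpha>1>\beta>0$. The $N_{t,i}$ are independent standard Gaussians in $\mathbb R^d$.

```
Input x_0, σ_0 > 0.
for t = 0, 1, 2, ... do
   Let x' be the best of the points x_t + σ_t N_{t,i}, 1 ≤ i ≤ λ.
   if f(x') < f(x_t) then
      Acceptance: x_{t+1} = x',  σ_{t+1} = α σ_t.
   else
      Rejection:  x_{t+1} = x_t, σ_{t+1} = β σ_t.
   end if
end for
Halting criterion: output x_T, where T = min{t : σ_t < σ_min}.
```

Teytaud [14] proved that the halting criterion is consistent on a class of non-convex functions if $\lambda$ is exponential in $d$ and logarithmic in $t$. He argued that the exponential factor is unavoidable. His lower bound, however, uses deterministic offspring, a chosen starting point, and a rule that sets $\sigma$ to zero at the first rejection.

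Later convergence proofs for the $1+1$-ES [1,5,8,10] need small steps to succeed more often than the target rate. Glasmachers [8] also shows that certain critical points cause premature convergence with positive probability. Stalling at kinks has long been observed [13], and non-elitist strategies on ridges have been studied through large-dimension approximations [4,6]. To our knowledge, none of these works proves that a randomly started algorithm needs a population growing with $d$.

A small success probability at a kink does not give such a bound. Lipschitz functions are differentiable almost everywhere, so the algorithm almost surely never lands on a kink. We must show that its own dynamics keep reducing the step-size forever.

Put $\nu=\ln\alpha/\ln(1/\beta)$, so that the target success rate is $1/(1+\nu)$. We call the rule *resonant* if $\nu$ is an integer. The one-fifth rule has $\nu=4$. Throughout, $d\ge7$. The letters $A$ (large) and $c$ (small) denote positive constants that depend only on $\alpha,\beta$ and may change from line to line. Constants in $O(\cdot)$ are of the same kind. The standard normal density and distribution function are $\varphi$ and $\Phi$.

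## 2 The Model and the Failure of the Halting Criterion

Let $f$ have minimizer $x^*$. Define $K(f)$ as the infimum of the $\kappa$ for which some strictly increasing transformation of $f$

- is $\kappa$-Lipschitz, and
- grows at rate at least $1$ along every ray from $x^*$.

Like the condition number of [14], $K(f)$ depends only on the sublevel sets and requires no convexity. Unlike it, $K(f)$ allows convex kinks. For a norm it is the ratio of the extreme radii of the unit ball. For a positive definite quadratic it is the square root of the usual condition number.

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. A *ridge of slope $L$* is a function
$$F(x)=z+H(y),\qquad H\ge0,\quad H(0)=0,\quad H\text{ is }L\text{-Lipschitz}.\tag{1}$$
It decreases at unit rate in a fixed direction, so convergence to any point is premature. The *sharp ridge* is $H(y)=a\|y\|$. We say that the algorithm *stalls* if $\sigma_t\to0$ and $x_t$ converges.

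**Theorem 1 (critical population size).** *For every rule $(\alpha,\beta)$ there are $A,c>0$ such that the following holds whenever $d\ge\kappa\ge A$.*

*(i) If $\lambda\ge A\sqrt d\,\kappa^{d-1}$, then $x_t\to x^*$ almost surely, for every $f$ with $K(f)<\kappa$ and every $(x_0,\sigma_0)$.*

*(ii) If $\lambda\le\kappa^{cd}$, then for each $\sigma_0$ there is a ridge of slope $\kappa/9$ on which the algorithm almost surely stalls, for every $x_0$.*

*(iii) If the rule is not resonant and $\lambda\le(c\kappa/\sqrt{\ln\kappa})^{d-1}$, the algorithm almost surely stalls on the sharp ridge with $a=\kappa/9$, for every $(x_0,\sigma_0)$.*

We first draw the consequence for halting.

**Corollary 2.** *In cases (ii) and (iii), fix $\sigma_0$, any distribution of $x_0$, and $\delta>0$. There is a function $f$ with $K(f)<\kappa$ such that, with probability at least $1-\delta$, the algorithm stalls and*
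$$\|x_t-x^*\|\ge\tfrac12\|x_0-x^*\|>0\quad\text{for all }t.$$
*In case (iii), $f$ is a translated norm.*

On this event the algorithm halts at least half as far from the optimum as it started, however small $\sigma_{\min}$ is.

**Proof.** Take the ridge given by Theorem 1, put $L=\kappa/9$, and let
$$f(z,y)=\max\{|z|+H(y),\,4L\|y\|\}.$$
This function is $4L$-Lipschitz. Consider the ray with unit direction $(z,y)$. If $|z|\le3L\|y\|$, the second term is the maximum along the ray, and its slope is at least $1$. Otherwise $|z|\ge3/4$, and the first term has slope at least $|z|-L\|y\|\ge1/2$. The second term can then be the maximum only if its slope is at least $|z|$. Hence $K(f)\le8L<\kappa$.

We have $f\ge F$, with equality on the cone $\{z\ge4L\|y\|\}$. So a trajectory for $F$ that stays in this cone is also the trajectory for $f$. Trajectories for $F$ are almost surely bounded, and translating $F$ along the $z$-axis only adds a constant to it. It remains to translate $f$ so that $x^*=(-Z,0)$ with $Z$ large. □

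Both lower bounds rest on one lemma. Fix $\eta\in(0,1/4]$ with
$$\eta\alpha+(1-\eta)\beta\le1-\eta,\qquad(1-\eta)\alpha+\eta\beta\ge1+\eta.$$
Let $\zeta_t$ be the largest absolute $z$-coordinate of $N_{t,1},\dots,N_{t,\lambda}$, and put $\ell=3\sqrt{\ln(\lambda/\eta)}$. The usual Gaussian bounds give
$$\mathbb E\zeta_t\le\ell,\qquad P(\zeta_t>\ell)\le\eta/(2\lambda).\tag{2}$$

**Main lemma for premature convergence.** *Let $F$ be a ridge, $m\ge1$ an integer, and $0\le\theta\le\eta/(4\ell)$. Suppose that every reachable state $(x_t,\sigma_t)$ satisfies one of the following:*

*(a) $\alpha\sigma_t\le\theta H(y_t)$, and acceptance has probability at least $1-\eta$;*

*(b) $\beta\sigma_t\ge\theta H(y_t)$, and acceptance has probability at most $\eta$;*

*(c) $\mathbb E[F(x_t)-F(x_{t+m})\mid x_t,\sigma_t]\ge16\eta^{-1}m^2\alpha^{m+1}\ell\sigma_t$.*

*Then*
$$\mathbb E\sum_{t\ge0}\sigma_t\le\frac4\eta\Big(\sigma_0+\frac{H(y_0)}\ell\Big),\tag{3}$$
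*and the algorithm almost surely stalls.*

Charging step-sizes to the decrease of the fitness is standard in direct search [9], and penalizing badly scaled step-sizes is standard in drift analysis [1]. Here the two devices give a negative result.

**Proof.** Write $H_t=H(y_t)$ and $S_n=\mathbb E\sum_{t<n}\ell\sigma_t$, which is finite. Since $H\ge0$ and $|z_{t+1}-z_t|\le\sigma_t\zeta_t$,
$$\mathbb E[F(x_0)-F(x_n)]\le H_0+S_n.$$
As $F(x_t)$ is non-increasing, it follows that
$$\mathbb E\sum_{t<n}|H_{t+1}-H_t|\le H_0+2S_n.$$

Let $S_n'$ be the contribution to $S_n$ of the states that satisfy (c). We have $S_{n+m}\le2m\alpha^mS_n$. Summing (c) over $t<n$ gives
$$16\eta^{-1}m^2\alpha^{m+1}S_n'\le m(H_0+2m\alpha^mS_n),$$
and therefore $2\alpha S_n'\le\frac\eta8(H_0+2S_n)$.

Put $\Psi_t=|\sigma_t-\theta H_t|$. In cases (a) and (b), updating $\sigma$ alone decreases $\Psi$ by at least $\eta\sigma_t$ on average. In case (c), it increases $\Psi$ by at most $\alpha\sigma_t$. Updating $H$ changes $\Psi$ by at most $\theta|H_{t+1}-H_t|$. Since $\Psi_n\ge0$,
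$$\eta S_n\le\ell\Psi_0+2\alpha S_n'+\theta\ell(H_0+2S_n)\le\ell\sigma_0+\tfrac58\eta H_0+\tfrac34\eta S_n.$$
This proves Equation 3. The expected length of the trajectory is then finite, so the algorithm stalls. □

## 3 Choosing λ for Non-resonant Rules

For large $\lambda$, each point near the sharp ridge has a sharply defined critical step-size. Larger steps are rejected, and smaller ones pull the parent towards the axis. Only steps in a narrow window around the critical size let the algorithm run along the ridge. A non-resonant rule cannot use this window twice in a row.

**Theorem 3 (the sharp ridge).** *Let $H(y)=a\|y\|$ and $b=\lambda^{1/(d-1)}$. If the rule is not resonant, $d\ge A$ and $a\ge Ab\sqrt{\ln(eb)}$, then Equation 3 holds for every $(x_0,\sigma_0)$.*

*For any rule and any $\lambda_1$, it also holds for all $\lambda\le\lambda_1$ once $a$ and $d$ exceed a constant depending on $\alpha,\beta,\lambda_1$.*

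**Proof.** We apply the main lemma with $\theta=0$. Put $k=d-1$, $r=\|y_t\|/\sigma_t$ and $\epsilon=\ell/a$. For $N$ standard Gaussian in $\mathbb R^k$, let
$$G(r,g)=P(\|re_1+N\|\le r-g).$$
This is the probability that an offspring gets closer to the axis by at least $g\sigma_t$. It is non-decreasing in $r$ and non-increasing in $g$. By Equation 2, acceptance has probability at most $\lambda G(r,-\epsilon)+\eta/(2\lambda)$.

The event defining $G$ is convex in $(N,r,g)$. Marginals of log-concave functions are log-concave [12], so $G$ is log-concave.

We need two estimates. Let $\epsilon\le r$ and $p=k/(2r^2)$. Markov's inequality for $\exp(-prN_1-p\|N\|^2/2)$, whose mean is $(1+p)^{-k/2}\exp\big(\frac{kp}{4(1+p)}\big)$, gives
$$-\ln G(r,-\epsilon)\ge\frac k2\ln(1+p)-\frac k4\min\{1,\ln(1+p)\}-\frac{k\epsilon}r.\tag{4}$$
Next, $\|re_1+N\|\le r+N_1+\|N\|^2/(2r)$. For $0\le M\le\sqrt k$, the event $\{-M-1\le N_1\le-M,\ \|N\|^2\le4k\}$ therefore gives
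$$G(r,M-2k/r)\ge\tfrac12\varphi(M+1).\tag{5}$$

*Bounded populations.* Let $\lambda\le\lambda_1$. Choose $c_1>0$ small in terms of $\lambda_1$ and $\eta$. For $k$ and $a$ large, Equation 4 gives $G(c_1k,-\epsilon)\le\eta/(2\lambda_1)$, so (b) holds when $r\le c_1k$. When $r\ge c_1k$, Equation 5 with $M=1+2/c_1$ bounds $G(r,1)$ from below. With probability bounded below, the first offspring then improves $F$ by at least $a\sigma_t$. So (c) holds with $m=1$ for large $a$.

*Locating the window.* We may now assume that the rule is not resonant and that $\omega=\sqrt{\min(\ln\lambda,k)}$ exceeds a large constant. Put
$$r_0=\frac k{\omega b},\qquad\Delta=\frac\omega b\le r_0,\qquad R=1000.$$
The hypothesis on $a$ makes $\epsilon/\Delta$ as small as we wish.

Take $r=r_0/R$ in Equation 4, so that $p=R^2\omega^2b^2/(2k)$ and $k\epsilon/r\le\omega^2$. If $\ln\lambda\le k$, concavity of the logarithm bounds the first two terms below by $\frac14\ln(1+R^2/2)\ln\lambda\ge3\ln\lambda$. Otherwise they total at least $\ln\lambda+2k$. In both cases
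$$G(r_0/R,-\epsilon)<1/\lambda.\tag{6}$$
On the other hand,
$$G(Rr_0,\Delta/2)\ge e^{\omega^2/3}/\lambda.\tag{7}$$
For $b\le100$, this follows from Equation 5 with $M=\omega$ and $r=4k/\omega\le Rr_0$. For $b>100$, we have $r_0=\Delta=\sqrt k/b$. The unit ball has volume at least $(2/\sqrt k)^k$, so
$$G(4r_0,r_0)\ge(6/b)^k(2\pi)^{-k/2}e^{-49k/(2b^2)}\ge e^{k/3}/\lambda.$$

By Equations 6 and 7, there is $r^*\ge r_0/R$ with $G(r^*,-\epsilon)=1/\lambda$. Equation 7 remains true with $R^2r^*$ in place of $Rr_0$. For $u\in(0,1)$ and $\tau=u/(R^2-1)$, log-concavity gives successively
$$G\big((1+u)r^*,\tfrac12\tau\Delta-\epsilon\big)\ge\frac{e^{\tau\omega^2/3}}\lambda,\qquad G\big((1-u)r^*,-\epsilon\big)\le\frac{e^{-\tau\omega^2/3}}\lambda.$$
For fixed $u$, each of the following therefore holds with probability tending to $1$ as $\omega\to\infty$:

- a generation with $r\le(1-u)r^*$ is rejected;
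- a generation with $r\ge(1+u)r^*$ decreases $F$ by at least $\frac14\tau a\Delta\sigma_t$.

*Leaving the window.* As $\nu$ is not an integer, we can fix $u$ so small that $(1-u)/\beta\ge1+u$ and
$$\beta^{\nu-j}[1-2u,1+2u]\cap[1-u,1+u]=\emptyset\quad\text{for all integers }j\ge0.\tag{8}$$
Suppose that $|r/r^*-1|\le u$ and $\zeta_t\le\ell$. There are three possible outcomes.

- The generation is rejected. The next one then has $r\ge(1+u)r^*$.
- It is accepted and $\|y\|$ decreases by at least $ur^*\sigma_t$. Then $F$ decreases by at least $(aur^*-\ell)\sigma_t\ge ca\Delta\sigma_t$.
- It is accepted without such a decrease. Since $\epsilon\le ur^*$, we have $\|y_{t+1}\|/(\sigma_tr^*)\in[1-2u,1+2u]$. By Equation 8, the following generations with this parent avoid the window. With high probability they are rejected until $r\ge(1+u)r^*$. This takes at most $\lceil\nu\rceil$ rejections, and the step-size is then at least $\beta\sigma_t$.

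Thus states with $r\le(1-u)r^*$ satisfy (b). From any other state, with probability at least $1/2$, $F$ decreases by at least $ca\Delta\sigma_t$ within $m=\lceil\nu\rceil+2$ generations. Since $a\Delta/\ell=\Delta/\epsilon$ is large, (c) holds. □

Theorem 1(iii) follows. The arithmetic hypothesis is needed, because a resonant rule can lock onto the window.

**Proposition 4 (resonance).** *Consider a resonant rule on the sharp ridge, with $a\ge2$ and $\|y_0\|\ge d\sigma_0$. Put $q=1/(8a^2)$. If $\lambda$ exceeds a constant depending only on $a$, then with probability at least $1-2\lambda^{-q}$ we have $\sigma_t\ge\sigma_0$ for all $t\le\lambda^q$.*

**Proof.** Define $\underline r$ and $s$ by $G(\underline r,0)=\Phi(-s)=\lambda^{-1-2q}$. Equation 5 gives $G(k,0)\ge\varphi(3)/2$, so $\underline r\le d$. Suppose that $\sigma_t\ge\sigma_0$ and $\|y_t\|\ge\underline r\sigma_0$, as is true at $t=0$.

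The Gaussian measure of a ball decreases as its centre moves away from the mean [3]. So some offspring has $\|y\|<\underline r\sigma_0$ with probability at most $\lambda G(\underline r\sigma_0/\sigma_t,0)\le\lambda^{-2q}$.

By resonance, the step-size can fall below $\sigma_0$ only through a rejection at exactly $\sigma_0$. Gaussian isoperimetry [7] states that the $\epsilon$-neighbourhood of a set of measure $\Phi(-s)$ has measure at least $\Phi(\epsilon-s)$. Take $\epsilon=s/a^2$, and require the $z$-coordinate of $N_{t,i}$ to be below $-s/a$. At step-size $\sigma_0$, each offspring then succeeds with probability at least
$$\Phi(-s/a)\,\Phi\big(-s(1-a^{-2})\big)=\lambda^{-(1+2q)(1-a^{-2}+a^{-4})+o(1)}\ge\lambda^{-1+3q}.$$
So this rejection has probability at most $\exp(-\lambda^{3q})$. A union bound over $\lambda^q$ generations concludes. □

**Remark A.** For $\|y_0\|=d\sigma_0$, Equation 3 allows only $O(ad)$ generations with $\sigma_t\ge\sigma_0$ on average. Under a resonant rule it is therefore false on the sharp ridge once $\lambda$ is a large enough power of $d$.

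## 4 Choosing λ for Resonant Rules

We now build a ridge that offers no window. Its low regions alternate between a ball centred on the axis and a cloud of small balls around the axis. The cloud is easier to hit from its centre than from one of its own points. The algorithm jumps into the cloud, is rejected there at the same step-size, and returns to a smaller central ball with a smaller step.

**Theorem 5.** *Let the rule be resonant, $A\le k<d$, $b=\lambda^{1/k}\in[A,e^k]$ and $\sigma_0>0$. There is a ridge of slope $b^A$, with $H$ depending on $k$ coordinates, for which Equation 3 holds for every $x_0$.*

**Proof of Theorem 1(ii).** Non-resonant rules are covered by part (iii), and populations $\lambda\le\lambda_1$ by Theorem 3. Otherwise let $A_0$ be the constant of Theorem 5, take $c\le1/(4A_0)$, and put
$$k=\min\{d-1,\lfloor\ln\lambda/\ln A_0\rfloor\}.$$
Then $A_0\le b\le\max(A_0^2,\kappa^{2c})$. For large $\lambda_1$ and $\kappa$, we get $k\ge A_0$, $b\le e^k$ and $b^{A_0}\le\kappa/9$. □

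**Proof of Theorem 5.** We ignore the unused coordinates and take $y\in\mathbb R^k$. By resonance, all step-sizes are of the form $s_j=\sigma_0\beta^j$ with $j\in\mathbb Z$.

*Construction.* Put
$$\gamma=\ln(1/\beta),\qquad J=\lceil\ln4/\gamma\rceil,\qquad\varrho^2=\gamma\beta^{2J}/4,\qquad\epsilon=\varrho^2/20.$$
Then $\varrho^2\le\min(\gamma/64,1/20)$. Define $\Delta$ by $\lambda\,\mathrm{vol}\,B(0,\Delta)=(2\pi)^{k/2}$. It lies within a factor $2$ of $\sqrt k/b$. With closed balls, set
$$E_{2j}=B(0,\beta^{-1/2}\Delta s_j),\qquad E_{2j+1}=\bigcup_{\xi\in\{-1,1\}^k}B\big(\varrho s_j\xi,\ \tfrac12e^{2\varrho^2/3}\Delta s_j\big).$$
Let $E_n^+$ be $E_n$ with all radii multiplied by $e^\epsilon$. Put $v_n=\beta^{(n-1)/2}\Delta\sigma_0$ and $W=\beta^{-1}(1+2\sqrt k/(\epsilon\Delta))=O(b)$. Define
$$h(y)=\inf_{n\in\mathbb Z}\big(v_n+W\,\mathrm{dist}(y,E_n)\big),\qquad H=ah,$$
where $a$ is a large fixed power of $b$. The function $h$ is $W$-Lipschitz and $h(0)=0$.

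The smallest ball $E_{2j}$ containing $y$ shows that $h(y)\le\|y\|/\beta$. The terms of the infimum tend to $W\|y\|$ as $n\to+\infty$ and to infinity as $n\to-\infty$. So for $y\ne0$ the infimum is attained. Call the largest minimizing $n$ the *site* of $y$.

Let $y$ have site $n\in\{2i,2i+1\}$ and put $D=\mathrm{dist}(y,E_n)$. Since $E_n\subset B(0,s_i\sqrt k)$, we have $WD\le(D+s_i\sqrt k)/\beta$, that is, $D\le\epsilon\Delta s_i/2$. Hence
$$y\in E_n^+,\qquad\Delta s_i\le v_n\le h(y)\le2s_i\sqrt k/\beta.\tag{9}$$

*One generation.* Suppose that the step-size is $s_j$ and the parent has site $n$. Call the generation *regular* if $\zeta_t\le\ell$ and the following hold. (If $y_t=0$, only R1 is required.)

- **R1.** Every offspring has site at most $2j+1$.
- **R2.** If $n=2j+1$, no offspring has site $2j+1$.
- **R3.** If $n=2j$, or if $n=2i+1$ with $1\le j-i\le J$, some offspring lies in $E_{n+1}$.
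- **R4.** For every other $n<2j$, some offspring has smaller $z$ and no larger $h$ than the parent.

We claim that a generation is regular with probability at least $1-Ae^{-ck}$. Consider a ball of radius $e^w\Delta s_j$ whose points lie at distances between $D_-$ and $D_+$ from $y_t$. By the definition of $\Delta$, the mean number of offspring in it is between
$$\exp\big(kw-D_+^2/(2s_j^2)\big)\quad\text{and}\quad\exp\big(kw-D_-^2/(2s_j^2)\big).$$
A set with mean count $M$ is hit with probability at most $M$ and missed with probability at most $e^{-M}$.

For R1, each of $E_{2i}^+$ and $E_{2i+1}^+$ has mean count at most $\exp\big(k(3\gamma/4-(i-j)\gamma)\big)$. Sum over $i>j$ and use Equation 9.

For R2, centres at Hamming distance $p$ are at squared distance $4\varrho^2s_j^2p$. Also $(1+e^{-2\varrho^2})/2\le e^{-\varrho^2+\varrho^4/2}$. So the mean count of $E_{2j+1}^+$ is at most
$$e^{k(2\varrho^2/3+\epsilon+O(1/b))}\Big(\frac{1+e^{-2\varrho^2}}2\Big)^k\le e^{-k\varrho^2/5}.$$

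For R3 with $n=2j$, two intersecting balls of $E_{2j+1}$ have centres at Hamming distance $O(k/b^2)$. For large $b$, a point therefore lies in at most $e^{\epsilon k}$ of the balls. The mean count of $E_{2j+1}$ is at least
$$e^{k(2\varrho^2/3-\epsilon-\varrho^2/2-O(1/b))}\ge e^{k\varrho^2/10}.$$
For R3 with $n=2i+1$, the set $E_{n+1}$ contains $E_{2j}$, whose mean count is at least
$$e^{k(\gamma/2-\varrho^2\beta^{-2J}/2-O(1/b))}\ge e^{k\gamma/4}.$$

For R4, the balls of $E_n$ have radius at least $e^w\Delta s_j$, with $w=\min(\gamma/2,\ln2)$. Consider the points that are no farther from $E_n$ than $y_t$ is. They satisfy $h\le h(y_t)$, and they include a ball of radius $e^w\Delta s_j$ that contains $y_t$. The mean number of offspring in this ball with smaller $z$ is at least $\frac12e^{k(w-O(1/b^2))}$. This proves the claim.

Call a regular generation covered by R3 a *drop*. Since $v_n-v_{n+1}\ge(1-\sqrt\beta)\Delta s_j$ and $\ell/\Delta=O(b\sqrt{\ln b})$, a drop decreases $F$ by at least $ca\Delta s_j$. In particular, a regular generation is accepted if $j\ge\lceil n/2\rceil$, and it is a drop if $j=\lceil n/2\rceil$.

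*Extreme step-sizes.* We apply the main lemma with $\theta=1/(a\sqrt k)$, which is at most $\eta/(4\ell)$. Write $h_t=h(y_t)$ and $c_2=\beta^2/(2\alpha)$.

If $\sigma_t\le c_2h_t/\sqrt k$, Equation 9 gives $j\ge\lceil n/2\rceil$, so (a) holds. If $\sigma_t\ge2h_t/\Delta$, every offspring of a regular generation has $h\ge\Delta\sigma_t>h_t+\ell\sigma_t/a$ by R1. The generation is rejected, so (b) holds.

*Intermediate step-sizes.* Let $c_2h_t/\sqrt k<\sigma_t<2h_t/\Delta$. The interval
$$I=[\beta^2c_2h_t/\sqrt k,\ 2\alpha h_t/\Delta]$$
contains at most $Q=O(\ln b)$ of the $s_j$. Put $m=(3+2\nu)Q+1$. Since $\ln b\le k$, the next $m$ generations are all regular with probability at least $1/2$. We show that one of them is then a drop.

Let $s_{j_1},s_{j_2},\dots$ be the step-sizes accepted in these generations before any drop, and let $n_1,n_2,\dots$ be the resulting sites. By R1, $n_i\le2j_i+1$. After the $i$-th acceptance, the index restarts at $j_i-\nu$ and increases by one at each rejection. Since index $\lceil n_i/2\rceil$ would produce a drop,
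$$j_{i+1}=j_i-\nu\quad\text{or}\quad j_{i+1}<\lceil n_i/2\rceil.$$
Thus $j_{i+1}\le j_i$. Equality forces $n_i=2j_i+1$. Then R2 gives $n_{i+1}\le2j_{i+1}$, and so $j_{i+2}<j_{i+1}$. The accepted step-sizes are therefore non-decreasing, and each value occurs at most twice.

After an acceptance with step-size $s$, R1 and this monotonicity give
$$\Delta s\le h\le h_t+m\ell s/a.$$
Hence $s\le2h_t/\Delta$. The first accepted step-size is at least $\beta c_2h_t/\sqrt k$. After the $i$-th acceptance, the next one occurs at index at most $j_i+1$. So all step-sizes up to and including the first drop lie in $I$. There are thus at most $2Q$ acceptances and $Q+2\nu Q$ rejections before that drop.

The drop decreases $F$ by at least $ca\Delta\sigma_t/b$. Since $m^2\alpha^m\ell/\Delta\le b^A$, condition (c) holds when $a$ is a large enough power of $b$. The slope of the ridge is $aW\le b^A$. □

## 5 Convergence Issues: Populations That Suffice

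The upper bound uses the usual success-probability argument (compare [8]).

**Proof of Theorem 1(i).** We may assume that $f$ itself is $\kappa$-Lipschitz with radial slope at least $1$. Let $R=\|x-x^*\|$ and $e=(x^*-x)/R$. All points of the open balls $B(x+se,s/\kappa)$, $0<s\le R$, improve on $x$. So a mutation succeeds if its length is at most $R/2$ and its angle with $e$ is less than $\arcsin(1/\kappa)$. For $\sigma\le R/(4\sqrt d)$, this has probability at least $c\kappa^{-(d-1)}/\sqrt d$.

Fix $v>f(x^*)$. As long as $f(x_t)\ge v$, the distance to $x^*$ is bounded above and below. Then $\ln\sigma_t$ has bounded increments, uniformly positive drift when $\sigma_t$ is small, and uniformly negative drift when it is large. If $f(x_t)\ge v$ forever, $\sigma_t$ therefore almost surely returns infinitely often to a compact subinterval of $(0,\infty)$. Each return gives a fixed positive probability of sampling in $\{f<v\}$. Hence $f(x_t)\to f(x^*)$, and $x_t\to x^*$. □

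We now turn to the model of [14]. After an increasing transformation, its assumptions describe the class $\mathcal B_C$ of Borel functions $f\ge0$ with $f(x^*)=0$ such that, for each $x\ne x^*$:

- $x$ lies on the boundary of an open ball of radius $f(x)$ on which $f<f(x)$;
- $\|x-x^*\|\le Cf(x)$.

**Theorem 6 (inner tangent balls).**

*(i) Let $f\in\mathcal B_C$, $\sigma_0\ge\sigma_{\min}$ and $\lambda\ge A(d\ln(Cd)+\ln(1/\delta))$. For every $x_0$, the probability of halting with $\|x_T-x^*\|>Cd\sigma_{\min}/\beta$ is at most $\delta$.*

*(ii) There is an absolute constant $C$ such that, if $d\ge A$ and $\lambda\le cd$, some $f\in\mathcal B_C$ and $x_0$ have the following property. Starting from $\sigma_0=1$, with probability at least $1/2$, the step-size falls below $e^{-cd/\lambda}$ before any iterate comes within distance $1$ of $x^*$.*

**Proof of (i).** Call generation $t$ *safe* if $\sigma_t\le f(x_t)/d$. By Equation 5 in dimension $d$, each offspring of a safe generation succeeds with probability at least $p_0=\varphi(3)/2$. So a safe generation is rejected with probability at most $e^{-p_0\lambda}$.

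Call a safe generation an *entry* if the preceding one is not safe. The preceding one must be a rejection, so $\sigma_t>\beta f(x_t)/d$ at an entry.

We count the entries with $f(x_t)\in(v,2v]$ by the volume argument of [8]. The set $\{f<f(x_t)\}$ has volume at most $(4Cv)^d$. The improving points that reduce this volume by less than $w$ form a set of volume at most $w$. The offspring density is at most $(d/(\beta v))^d$. So each entry reduces the volume by at least $\frac12p_0(\beta v/d)^d$ with probability at least $p_0/2$. The mean number of such entries is at most $A(4Cd/\beta)^d$.

Suppose that $f(x_T)>d\sigma_{\min}/\beta$. Then generation $T-1$ is safe. The maximal stretch of safe generations ending there starts at time $0$ or at an entry. The step-size decreases over this stretch, so at least a fraction $\nu/(1+\nu)$ of its generations are rejections. For a given start and a given length $m$, this has probability at most $2^me^{-c\lambda m}$.

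If the stretch starts at an entry with $f\in(v_j,2v_j]$, where $v_j=2^jd\sigma_{\min}/\beta$, then its first step-size exceeds $2^j\sigma_{\min}$. Its length is therefore at least $c(j+1)$. Summing over starts and lengths bounds the probability by
$$A(4Cd/\beta)^d\sum_{j\ge0}e^{-c\lambda(j+1)}\le\delta.\qquad\square$$

**Proof of (ii).** We use a long random valley, in the spirit of [2,11]. Let $C$ be large and $n=\lfloor C^{d/10}\rfloor$. Draw $p_1,\dots,p_n$ independently and uniformly in $B(0,C/4)$, and join consecutive points by segments.

Each segment has a $1$-net given by at most $C$ fixed barycentric weights. For net points on non-adjacent segments, the difference involves some $p_i$ with weight at least $1/2$. It has norm at most $4\sqrt C$ with probability at most $(32/\sqrt C)^d$. Since $(nC)^2(32/\sqrt C)^d<1$, we can fix a path whose non-adjacent segments are more than $3\sqrt C$ apart.

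Parametrize the path by $\pi(r)$, $r\in[1,2]$, affinely on each segment, with $\pi(2)=p_1$ and $\pi(1)=p_n$. Extend $\pi$ by constants, and put
$$f(x)=\min\{r\ge0:\|x-\pi(r)\|\le r\},\qquad x^*=p_n,\qquad x_0=p_1.$$
Then $f\in\mathcal B_C$, the inner ball at $x$ being centred at $\pi(f(x))$.

The set $\{f\le2\}$ is covered by $nC$ balls of radius $3$. Comparing solid angles, whatever the step-size, an offspring lands in this set at distance at least $\sqrt C$ from its parent with probability at most
$$nC(4/\sqrt C)^{d-1}\le C^{-d/3}.$$
Also $P(\|N_{t,i}\|\le1)\le C^{-d/3}$. With probability at least $3/4$, neither event occurs in the first $n/2$ generations. In that case $\sigma_t\le\alpha\sqrt C$ throughout, and $x_t$ lies within distance $2$ of one of the first $t+1$ segments. In particular $f(x_t)>1$ and $\|x_t-x^*\|>1$.

Now let $1<f(x)\le2$. The set $\{f<f(x)\}$ is a union of convex sets, one for each segment, none of which contains $x$. At most two of them come within $\sqrt C$ of $x$. If there are two, both contain the unit ball around the common vertex $p$. Hyperplanes through $x$ that avoid their interiors then have outer unit normals $u_1,u_2$ with $\langle u_i,x-p\rangle\ge1$. Hence $\|u_1+u_2\|\ge2/C$, and the wedge outside both hyperplanes has angle at least $2/C$. In all cases, an offspring fails with probability at least $1/(4C)$.

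A block of $m=\lfloor d/(40\lambda)\rfloor$ generations started at such a point consists only of rejections with probability at least $(4C)^{-\lambda m}\ge C^{-d/20}$. The first $n/2$ generations contain at least $n/(2d)$ disjoint blocks. So with probability at least $1/2$, the bounds above hold and some block is entirely rejected. The step-size is then at most $\alpha\sqrt C\beta^m<e^{-cd/\lambda}$. □

**Remark B.** Mutations have length about $\sigma\sqrt d$, so the accuracy in (i) is weaker than that of [14] by a factor $\sqrt d$. Dividing $\sigma_{\min}$ by $\sqrt d$ recovers it. By (ii), any guarantee of the form $\|x_T-x^*\|\le d^{O(1)}\sigma_{\min}$ that holds with probability above $1/2$ from every start requires $\lambda=\Omega(d/\ln d)$.

## 6 Discussion: Kinks, Resonance, Halting Criteria

For a fixed rule, the population needed by the $1+\lambda$-ES depends on the local shape of the sublevel sets.

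- **Inner tangent balls.** For a large fixed $C$, the required population is linear in $d$ up to logarithms, and it need not grow with time.
- **Kinks.** For large $\kappa$ and $d\ge\kappa$, the smallest population that guarantees convergence whenever $K(f)<\kappa$ is $\kappa^{\Theta(d)}$, whatever the distribution of $x_0$. For non-resonant rules it is $\kappa^{(1+o(1))d}$, and the lower bound already holds on norms.

The exponential cost anticipated in [14] is thus real for the randomized algorithm, but it comes from functions outside the class considered there. Theorem 3 and Proposition 4 also show that large populations behave very differently on the sharp ridge under target rates $1/5$ and $2/11$. A test on this ridge alone can therefore overstate the robustness of the one-fifth rule.

Our constants depend on $\alpha$ and $\beta$ and are not optimized. The results do not cover rules whose parameters vary with $d$ or $\kappa$, varying populations, or covariance adaptation. For resonant rules, the hard function depends on $\lambda$ and $\sigma_0$, and the exact constant in the exponent $\Theta(d)$ remains open.
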